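# LIMIT SHAPE OF A TILTED MONOTONE KERNEL ESTIMATOR ON A FLAT STRETCH

Claude

*Autonomous unpublished manuscript*

We ask what curve results when a kernel regression estimator is made monotone by tilting, in the manner of Hall and Huang, across an interval where the regression mean is constant. To first order the answer is deterministic. Assume a regular design, a smooth increasing mean with one flat stretch, and independent, identically distributed errors with all moments finite. Let the kernel be smooth on its compact support and vanish to integer order $k$ at the ends, and let the bandwidth $h$ lie between $n^{-1/3+\delta}$ and a multiple of $n^{-1/5}$. Then the error on the flat stretch, divided by $n^{-1/2}h^{-(k+1)/(2k)}$, converges in probability to a multiple of the quantile function of the density proportional to $(1-v^2)^{k-1/2}$. For the Epanechnikov kernel this is the semicircle law. Under local perturbations of the mean, the limit solves a least squares problem with penalty $\kappa_k\int(G')^{-2/(2k-1)}$. We also obtain the first-order limit of the minimized divergence. The constant $\kappa_k$ is characterized but not evaluated. It affects the height of the quantile curve and not its shape.

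*AMS subject classifications.* Primary 62G08; secondary 62G20, 60G10.

*Key words and phrases.* Biased bootstrap, monotone regression, porous medium equation, power divergence, semicircle law, stochastic homogenization.

**1. Introduction.** We identify the curve that a tilted kernel estimator draws through pure noise. Tilting was proposed for monotone regression by Hall and Huang (2001), following Hall and Presnell (1999). It changes the weights of the observations as little as possible, subject to the smoother being increasing. Hall and Huang's comparison of the constrained and unconstrained estimators covers means whose derivative is positive except at isolated points, so that only local repairs are needed. But monotone responses often have plateaus, for instance below a threshold dose or after saturation, and a plateau needs repair along its whole length.

One might expect the repaired curve to be nearly level, with a few random steps. For regular designs and the compactly supported kernels specified below, it is instead a smooth ramp with a nonrandom profile. The reason is that tilting acts on the data before they are smoothed. To make the smoother nearly level, the weights must cancel noise at frequencies far above $1/h$, and this is expensive. A positive slope allows that noise to stay, so the optimizer spends part of its divergence on creating a slope. We determine the cost of a given slope, and from it the profile.

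Other monotonizing methods behave differently on flat stretches. The Grenander estimator has a random limit at rate $n^{-1/2}$ [Groeneboom and Pyke (1983), Carolan and Dykstra (1999)]. The closest result we know is that of Dette, Kroll and Volgushev (2026), who show that the monotone rearrangement of a histogram of uniform data has a deterministic leading term, proportional to the normal quantile function. That term is the sorted noise, and has the same size as the noise. The profile found here is of larger order than the noise of the original smoother, and is selected by the kernel.

Tilting has been extended to hazard rates by Hall, Huang, Gifford and Gijbels (2001), to errors in variables by Carroll, Delaigle and Hall (2011), and to multivariate constraints and tests by Du, Parmeter and Racine (2013). Braun and Hall (2001) move the data instead of reweighting them. We have not found in this literature a first-order limit for the estimator when the constraint binds on an interval.

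The proof borrows from stochastic homogenization. Constructions from independent cells, joined by cut-offs, are standard there; see Dal Maso and Modica (1986). Magnifying an optimizer about a random point, so as to obtain a stationary object, is a device used by Sandier and Serfaty (2012). When $k=1$ our local problem is a many-path relative of the taut string problem of Lifshits and Setterqvist (2015).

Section 2 describes the estimator and the two variational problems that govern it. Examples are given in Section 3, theorems in Section 4 and proofs in Section 5. Random designs and the Gaussian kernel are not covered. "Increasing" will mean "nondecreasing."

**2. Methodology.** Let responses $Y_i$ be observed at $X_i=i/n$, $1\le i\le n$. Put $K_h=h^{-1}K(\cdot/h)$, $K_i(x)=K_h(x-X_i)$ and $S_m(x)=n^{-1}\sum_i\{(x-X_i)/h\}^mK_i(x)$. The tilted estimator is

$$\hat g(x|p)=\sum_{i=1}^n p_iA_i(x)Y_i .$$

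Here $A_i$ is $K_i$ (Priestley–Chao), $K_i/S_0$ (Nadaraya–Watson) or $K_i\{S_2-S_1(x-X_i)/h\}/(S_0S_2-S_1^2)$ (local linear). Given a compact interval $\mathcal I\subset(0,1)$, let $\hat p$ minimize

$$D(p)=\sum_{i=1}^n\psi(np_i)$$

subject to $\sum p_i=1$ and to $\hat g(\cdot|p)$ being increasing on $\mathcal I$.

The function $\psi:\mathbb R\to[0,\infty]$ is lower semicontinuous and convex, strictly so where finite. It is $C^2$ near 1, with $\psi(1)=\psi'(1)=0$ and $\psi''(1)=1$. Taking $\psi(q)=(1-\rho+\rho q-q^\rho)/\{\rho(1-\rho)\}$, with $\psi=\infty$ on $(-\infty,0)$, gives Hall and Huang's $D_\rho$. The limits $\rho\to0$ and $\rho\to1$ give their $D_0$ and $nD_1$. Squared Euclidean distance is also allowed.

We assume that

(2.1) $K$ is a symmetric probability density vanishing outside $[-1,1]$. For an integer $k\ge1$, its restriction to $[-1,1]$ is $C^{k+2}$ and has zeros of exact order $k$ at $\pm1$.

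Put $J=|K^{(k)}(1-)|$, let $\sigma^2$ be the error variance, and define

$$\ell=(h^{k+1}/J)^{1/k},\qquad r=\sigma(n\ell)^{-1/2},\qquad \beta=2/(2k-1).$$

Thus $r$ is the standard deviation of an average of errors over an interval of length $\ell\ll h$. The length $\ell$ is chosen so that, as distributions,

$$\ell^kK_h^{(k+1)}=\delta_{-h}-(-1)^k\delta_h+R_h,\tag{2.2}$$

where $R_h=h^{-1}R(\cdot/h)$ and $R$ has bounded variation and vanishes outside $[-1,1]$. At scale $\ell$, therefore, the slope of the smoother at $x$ is driven by the reweighted data near $x-h$ and $x+h$. This links locations $2h$ apart. We call such locations *lanes*, index them by $j\in\mathbb Z$, and write

$$(Pv)_j=v_{j+1}-(-1)^kv_j .$$

This suggests a local problem. Let $W_j$, $j\in\mathbb Z$, be independent two-sided Brownian motions. Call $(W,u,Z)$ *admissible* if the following hold.

(a) Each $u_j$ is locally square integrable, and each $Z_j$ is continuous and nonnegative.

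(b) $(\dot W,u,Z)$ is jointly stationary under shifts of $t\in\mathbb R$ and of $j$, and the means per unit length $Eu^2$ and $EZ$ are finite.

(c) $Z^{(k+1)}=\{P(\dot W+u)\}'$, as distributions in $t$.

Here $\dot W$ represents the noise, $u$ the correction made by the weights, and $Z$ the resulting slope. Define

$$\kappa=\kappa_k=\inf\tfrac12(Eu^2)(EZ)^\beta,\tag{2.3}$$

the infimum being over admissible triples. By Brownian scaling, the least cost $\frac12Eu^2$ of a correction with mean slope $s$ is $\Phi(s)=\kappa s^{-\beta}$.

The global problem balances this cost against that of creating the slope. Given a flat stretch $\mathcal S=[a,b]$ and $\gamma\in L^2(\mathcal S)$, put

$$F(G)=\int_a^b\{\tfrac12(G-\gamma)^2+\kappa\,(G')^{-\beta}\}\,dx\tag{2.4}$$

for increasing $G\in L^2(\mathcal S)$, where $G'$ is the almost everywhere derivative. Let $\mu(\gamma)=\inf F$.

**3. Illustrations.** The following examples evaluate the formulas of Section 4, under the conditions stated there and with $h\asymp n^{-1/5}$. They are not simulations. The mean equals $\theta$ on $[a,b]$.

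EXAMPLE 1 (Epanechnikov kernel). Here $k=1$, $J=3/2$ and $r\asymp n^{-3/10}$. For $0<y<1$,

$$\hat g\{a+(b-a)y\,|\,\hat p\}=\theta+r\,(6\kappa_1)^{1/4}\{2(b-a)/\pi\}^{1/2}\,Q_{\rm sc}(y)+o_p(r),$$

where $Q_{\rm sc}$ is the quantile function of the semicircle density $(2/\pi)(1-v^2)^{1/2}$.

EXAMPLE 2 (Biweight kernel). This is the kernel of Hall and Huang's simulation study. Now $k=2$, $J=15/2$ and $r\asymp n^{-7/20}$. The profile is $(10\kappa_2/3)^{3/8}\{8(b-a)/(3\pi)\}^{1/4}$ times the quantile function of the density $\{8/(3\pi)\}(1-v^2)^{3/2}$.

In both examples the profile is free of $\rho$ and $\theta$. This supports Hall and Huang's empirical findings that the choice of divergence and of origin matters little.

EXAMPLE 3 (Tilting twice). Suppose new responses are generated by adding resampled residuals to $\hat g(\cdot|\hat p)$, and are tilted again. The second ramp has the same shape as the first. It is about 1.38 times as high for the Epanechnikov kernel and 1.51 times as high for the biweight. The second divergence is respectively about 0.335 and 0.635 times the first. These numbers do not involve $\kappa_k$.

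**4. Theoretical properties.** We begin with the two variational problems. Let $\omega_k(1-v^2)^{k-1/2}$ be a probability density on $[-1,1]$, and let $Q(x)$ be its quantile of order $(x-a)/(b-a)$. Define $\alpha>0$ by

$$\alpha^{\beta+2}=\kappa\beta(2k+1)\{(b-a)\omega_k\}^\beta .$$

THEOREM 4.1. (a) *For each $k\ge1$, $0<\kappa_k<\infty$.*

(b) *For each $\gamma\in L^2(\mathcal S)$, $F$ has a unique minimizer $G_\gamma$.*

(c) *If $\gamma=z_0\alpha Q$ with $z_0\ge0$, then $G_\gamma=z\alpha Q$, where $z>z_0$ solves $(z-z_0)z^{\beta+1}=1$. Moreover,*

$$\mu(\gamma)=\frac{(b-a)\alpha^2}{2k+2}\left\{\tfrac12(z-z_0)^2+(k-\tfrac12)z^{-\beta}\right\}.$$

When $\gamma$ is increasing, regard $\gamma$ and $G$ as quantile functions. The first term of (2.4) is then a multiple of a squared Wasserstein distance, and the second is a multiple of $\int f^{1+\beta}$, where $f$ is the density corresponding to $G$. So $\gamma\mapsto G_\gamma$ is one step of the scheme of Jordan, Kinderlehrer and Otto (1998) for the porous medium equation with exponent $(2k+1)/(2k-1)$; see Otto (2001). The densities in (c) are the familiar Barenblatt profiles of that equation. The new point is that tilting carries out this step.

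We use the following conditions.

(4.1) $Y_i=g(X_i)+r\gamma_n(X_i)+\varepsilon_i$. For each $n$ the $\varepsilon_i$ are independent and identically distributed with zero mean. Their law may depend on $n$, but $\sigma^2$ converges to a positive limit and $\sup_nE|\varepsilon_1|^t<\infty$ for every $t>0$.

(4.2) $g\in C^2[0,1]$ is increasing, equals $\theta$ on $\mathcal S=[a,b]\subseteq\mathcal I$, where $a<b$, and has $g'>0$ on $\mathcal I\setminus\mathcal S$. The case $\mathcal S=\mathcal I$ is allowed.

(4.3) For some $\delta>0$, $n^{1-\delta}h^3\to\infty$, $nh^5=O(1)$ and $r\sup|\gamma_n|=O(n^{-\delta})$. The nonrandom function $\gamma_n$ is constant on each $((i-1)/n,i/n]$, and $\gamma_n\to\gamma$ in $L^2[0,1]$.

Our main result says that, on the scale $r$, tilting replaces the signal $\gamma$ by $G_\gamma$ on the flat stretch and leaves it unchanged elsewhere. No random term survives on this scale.

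THEOREM 4.2. *Assume* (2.1) *and* (4.1)–(4.3). *Then $\hat p$ exists with probability tending to* 1, *and*

$$\ell\,\sigma^{-2}(\theta^2+\sigma^2)\,D(\hat p)\to\mu(\gamma)\quad\text{in probability.}\tag{4.4}$$

*Let $\Gamma=G_\gamma$ on $\mathcal S$ and $\Gamma=\gamma$ elsewhere. For every compact interval $\mathcal J\subset(0,1)$,*

$$r^{-1}\{\hat g(\cdot|\hat p)-g\}\to\Gamma\quad\text{in probability, in }L^2(\mathcal J).\tag{4.5}$$

The last theorem treats a fixed mean. For its second part put $Y_i^*=\hat g(X_i|\hat p)+\varepsilon_i^*$, where the $\varepsilon_i^*$ are drawn with replacement from the centered residuals $Y_i-\hat g(X_i|\hat p)$. Let $\hat p^*$ be computed from the $Y_i^*$ with the same bandwidth.

THEOREM 4.3. *Assume the conditions of Theorem* 4.2, *with $\gamma_n=0$ and a fixed error law.*

(a) *In probability, $r^{-1}\{\hat g(\cdot|\hat p)-\theta\}\to\alpha Q$ uniformly on compact subsets of $(a,b)$, and*

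$$\ell D(\hat p)\to\frac{k(b-a)\alpha^2}{2k+2}\cdot\frac{\sigma^2}{\theta^2+\sigma^2}.$$

(b) *Let $z>1$ solve $(z-1)z^{\beta+1}=1$. In probability, the bootstrap estimator satisfies $r^{-1}\{\hat g^*(\cdot|\hat p^*)-\theta\}\to z\alpha Q$ in $L^2(\mathcal S)$, and*

$$D(\hat p^*)/D(\hat p)\to k^{-1}\{\tfrac12(z-1)^2+(k-\tfrac12)z^{-\beta}\}<1 .$$

Part (b) bears on tests of the kind proposed by Du, Parmeter and Racine (2013). Under these conditions, a test of monotonicity that refers $D(\hat p)$ to the bootstrap law of $D(\hat p^*)$ rejects with probability tending to 1.

**5. Technical arguments.**

5.1. *Proof of Theorem* 4.1. *Part* (a). We first construct a reference correction $u^0$, which will be used again in Section 5.2. On $[0,1]$, let $W^{[m]}$ be the linear interpolant of a Brownian motion $W$ on $m$ equal pieces. Take the least $m$ for which $\sup|W-W^{[m]}|\le\eta$. This $m$ has exponential tails.

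Put $u^0=-(W^{[m]})'+\pi$, where the polynomial $\pi$, of degree less than $k$, is chosen so that $\int_0^1t^i(dW+u^0dt)=0$ for $0\le i<k$. Integration by parts gives $\pi=O(\eta)$. Hence, for a small fixed $\eta$, the $k$-fold integral $V^0$ of $\dot W+u^0$ satisfies $|V^0|\le\frac14$. It vanishes at 0 and 1, together with its first $k-1$ derivatives. All moments of $\|u^0\|_2$ are finite, and $EV^0(t)=0$ because the construction is odd in $W$.

Repeat this on every unit interval of every lane. If the grid is given an independent uniform shift, then $(W,u^0,PV^0+\frac12)$ is admissible. So $\kappa<\infty$.

For $c>0$, admissibility is preserved by the map

$$(W,u,Z)\mapsto\big(c^{-1/2}W(c\,\cdot),\ c^{1/2}u(c\,\cdot),\ c^{1/2-k}Z(c\,\cdot)\big).\tag{5.1}$$

It multiplies $Eu^2$ by $c$ and $EZ$ by $c^{-1/\beta}$. Now test the equation in the definition of admissibility against a fixed nonzero $\varphi\in C_c^\infty(0,1)$. Since $\langle(P\dot W)_0,\varphi'\rangle$ is a nondegenerate normal variable, there is $c_0>0$ such that $EZ+(Eu^2)^{1/2}\ge c_0$ for every admissible triple. By (5.1), $EZ=0$ is impossible. Rescaling to $EZ=c_0/2$ then shows that $\kappa>0$.

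*Part* (b). For $\lambda\ge0$ let $\Psi(\lambda)=\inf_{s>0}\{\Phi(s)+\lambda s\}$, which is a positive multiple of $\lambda^{2/(2k+1)}$. Note that $\Phi\{\Psi'(\lambda)\}=\Psi(\lambda)-\lambda\Psi'(\lambda)$, both sides being read as 0 when $\lambda=0$. For nonnegative $\Lambda\in H_0^1(a,b)$ define

$$H(\Lambda)=\int_a^b\{\Psi(\Lambda)+\gamma\Lambda'-\tfrac12(\Lambda')^2\}.$$

Suppose $G$ is increasing and $\Lambda\ge0$ is in $C_c^\infty(a,b)$. Then $\int\Lambda G'\le\int\Lambda\,dG=-\int\Lambda'G$, so

$$F(G)\ge\int\{\tfrac12(G-\gamma)^2+\Lambda'G+\Psi(\Lambda)\}\ge H(\Lambda).$$

By density, $F(G)\ge H(\Lambda)$ for all nonnegative $\Lambda\in H_0^1$.

Since $H$ is continuous and concave, and $-H$ is coercive, $H$ has a maximizer $\Lambda$. Put $G=\gamma-\Lambda'$. Perturbing $\Lambda$ by a nonnegative test function $\varphi$, and using monotone convergence, gives $\int\Psi'(\Lambda)\varphi\le-\int G\varphi'$. So $G$ is increasing and $G'\ge\Psi'(\Lambda)$ almost everywhere. Perturbing $\Lambda$ by multiples of itself gives $\int\Lambda\Psi'(\Lambda)=-\int G\Lambda'$. Therefore

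$$F(G)\le\int\{\tfrac12(\Lambda')^2+\Psi(\Lambda)-\Lambda\Psi'(\Lambda)\}=H(\Lambda).$$

Thus $G$ is a minimizer. It is unique by strict convexity, and

$$\mu(\gamma)=\sup\{H(\Lambda):0\le\Lambda\in C_c^\infty(a,b)\}.\tag{5.2}$$

We record an approximation property. Dilate $G_\gamma$ slightly about the midpoint of $\mathcal S$, mollify, and apply Jensen's inequality to $\Phi$. This shows that

(5.3) there are $G\in C^\infty[a,b]$, with $G'>0$, for which $\|G-G_\gamma\|_2$ and $F(G)-\mu(\gamma)$ are arbitrarily small.

*Part* (c). Put $w=(b-a)\omega_k$, so that $Q'=w^{-1}(1-Q^2)^{-1/\beta}$. Then $(Q')^{-\beta-1}$ vanishes at $a$ and $b$, and has derivative $-(2k+1)w^\beta Q$.

Take $G=z\alpha Q$ and $\Lambda=-\Phi'(G')=\kappa\beta(G')^{-\beta-1}$. We find $-\Lambda'=\alpha z^{-\beta-1}Q=G-\gamma$. Equality therefore holds at each stage of the bound $F(G)\ge H(\Lambda)$, and so $G=G_\gamma$. The value of $\mu(\gamma)$ follows from

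$$\int Q^2=\frac{b-a}{2k+2},\qquad\int(Q')^{-\beta}=w^\beta(b-a)\frac{2k+1}{2k+2}.\qquad\square$$

5.2. *Reduction to a finite cell.* We show next that $\kappa$ is nearly attained by corrections that use only a bounded portion of the noise, and that can be placed side by side.

LEMMA 5.1. *Given $\epsilon>0$, there are integers $L,M$ and functions $u_1,\dots,u_M\in L^2[0,L]$, depending measurably on $W_1,\dots,W_M$ restricted to $[0,L]$, with the following properties. Let $V_j$ be the $k$-fold integral from* 0 *of $\dot W_j+u_j$.*

(a) *$V_j$ and its first $k-1$ derivatives vanish at $L$, and $E\int_0^LV_j=0$.*

(b) *$(PV)_j\ge-1$ for $1\le j<M$, and $|V_1|,|V_M|\le\frac12$.*

(c) *$(2LM)^{-1}\sum_jE\|u_j\|_2^2\le\kappa+\epsilon$, and each $\|u_j\|_2$ has all moments finite.*

PROOF. *Step* (i) [An ergodic triple]. By (5.1) there is an admissible triple with $\zeta=EZ\in(\frac12,1)$ and $\frac12Eu^2\le\kappa+\epsilon/2$. Replace $u$ and $Z$ by their conditional expectations given $W$. This preserves admissibility and $EZ$, and does not increase $Eu^2$. The fields are now shift-equivariant functions of white noise, so every nonzero shift in $t$ or in $j$ is ergodic.

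The distribution $Z_j^{(k)}-\{P(\dot W+u)\}_j$ is constant in $t$. By ergodicity it equals its mean. After subtracting $Eu$ from $u$, we may therefore assume that

$$Eu=0,\qquad Z^{(k)}=P(\dot W+u).$$

*Step* (ii) [Sublinear growth]. Let $L\to\infty$ through the integers, and put $N=L^k$. Let $V_1$ be the $k$-fold integral from 0 of $\dot W_1+u_1$, and define

$$V_{j+1}=(-1)^kV_j+Z_j-\zeta,\qquad1\le j<N.$$

Then $V_j^{(k)}=\dot W_j+u_j$ for all $j$, and $PV=Z-\zeta$.

The ergodic theorem in $t$ gives $\sup_{0\le t\le L}E|V_1(t)|=o(L^k)$. The ergodic theorem in $j$, applied to even and odd lanes separately, holds both almost surely and in $L^1$. It gives

$$E\max_{j\le N}\Big|\sum_{i<j}(-1)^{ki}\{Z_i(t)-\zeta\}\Big|=o(N),$$

and the left side does not depend on $t$.

Put $v_j(y)=L^{-k}(V_j-V_j^0)(Ly)$ for $0\le y\le1$, with $V^0$ as in Section 5.1. Then $E\max_j\|v_j\|_1\to0$. Also $v_j^{(k)}(y)=(u_j-u_j^0)(Ly)$, so $E\|v_j^{(k)}\|_2^2\le C$. We use the interpolation inequality

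$$\|v\|_{C^{k-1}}\le\eta\|v^{(k)}\|_2+C_\eta\|v\|_1,$$

valid for every $\eta>0$. It shows that, if $\eta_L\to0$ slowly enough, the event

$$\mathcal A=\Big\{\max_j\|v_j\|_1\le\eta_L,\quad\|v_1\|_\infty+\|v_N\|_\infty\le\eta_L,\quad\sum_j\|v_j^{(k)}\|_2^2\le LN\Big\}$$

has probability tending to 1. It also shows that

$$\max_jE\big(\|v_j\|_{C^{k-1}}^2;\mathcal A\big)\to0.\tag{5.4}$$

*Step* (iii) [Cutting off]. Fix $\delta>0$ and $\chi\in C_c^\infty(0,1)$, with $0\le\chi\le1$ and $\int\chi\ge1-\delta$. Put

$$\Delta_j(t)=1_{\mathcal A}L^k(\chi v_j)(t/L),\qquad1\le j\le N.$$

Add $N'=\lceil\delta N\rceil$ buffer lanes on each side. For $1\le i\le N'$ set

$$\Delta_{1-i}=(-1)^{ki}(1-i/N')\Delta_1,\qquad\Delta_{N+i}=(-1)^{ki}(1-i/N')\Delta_N .$$

For $1\le j<N$,

$$(P\Delta)_j=1_{\mathcal A}\,\chi(t/L)\{Z_j-\zeta-(PV^0)_j\}.\tag{5.5}$$

So $\{P(V^0+\Delta)\}_j$ is a convex combination of $Z_j-\zeta$ and $(PV^0)_j$, and is at least $-\zeta$. For all other $j$ we have $|(P\Delta)_j|\le\eta_L/\delta$.

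Let $m_j=E\int_0^1\Delta_j(Ly)\,dy/\int\chi$, and define

$$\widehat V_j=V_j^0+\Delta_j-m_j\chi(t/L).$$

This satisfies (a). We have $\max|m_j|=o(L^k)$. Also $\max|(Pm)_j|\to0$. For the buffer lanes this follows from the bound on $P\Delta$. For the others, the term in braces in (5.5) has zero mean and is uniformly integrable, while $\Pr(\mathcal A)\to1$. Since $\frac12<\zeta<1$, and $\widehat V=V^0$ in the two outermost lanes, (b) holds for large $L$ after relabeling the $M=N+2N'$ lanes.

*Step* (iv) [Cost]. The correction corresponding to $\widehat V_j$ is $\hat u_j=\widehat V_j^{(k)}-\dot W_j$. By Leibniz' rule and (5.4), for $1\le j\le N$,

$$\hat u_j=1_{\mathcal A}\chi u_j+(1-1_{\mathcal A}\chi)u_j^0+\text{remainder}.$$

The mean square of the remainder per unit length tends to 0 uniformly in $j$. Convexity now gives

$$L^{-1}E\|\hat u_j\|_2^2\le Eu^2+C\delta+o(1),$$

with $C$ independent of $\delta$. In the buffer lanes the same quantity is at most $C+o(1)$. Choosing $\delta$ small and then $L$ large yields the inequality in (c). All moments are finite because $\Delta_j^{(k)}$ is bounded in $L^2$ on $\mathcal A$ and vanishes off $\mathcal A$.

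Finally, replace each $\hat u_j$ by its conditional expectation given the noise in the cell. Properties (a)–(c) are preserved, by linearity and Jensen's inequality. $\square$

5.3. *Proof of Theorem* 4.2. The proof has five steps. Put $\tau^2(x)=g(x)^2+\sigma^2$, $\tau_0^2=\theta^2+\sigma^2$ and $T_n=\tau_0^2D(\hat p)/(nr^2)$. Since $nr^2=\sigma^2/\ell$, result (4.4) states that $T_n\to\mu(\gamma)$.

*Step* (i) [Preliminaries]. Call a quantity *small* if it is $O_p(n^{-\eta})$ for some $\eta>0$. Write $\xi\prec c$ if $\xi=O_p(n^\eta c)$ for every $\eta>0$. By (4.3), $r=O(n^{-1/6})$, and each of

$$h,\qquad\ell/h,\qquad r^2/h,\qquad h^2/r,\qquad(nh^2r)^{-1}$$

is small.

Suppose $\zeta_i$ are independent and centered, with uniformly bounded moments of each order. For nonrandom $c_i$, the Marcinkiewicz–Zygmund inequality and a union bound give

$$\sum_{i\in I}c_i\zeta_i\prec\Big(\sum_{i\in I}c_i^2\Big)^{1/2}\tag{5.6}$$

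uniformly over intervals $I$ of at most $n$ indices. In particular $\max|Y_i|\prec1$.

Sakhanenko (1985) showed that, for $t>2$, independent centered variables $\varepsilon_i$ can be coupled with independent centered normal variables $\varepsilon_i'$, having the same variances, so that

$$E\max_m\Big|\sum_{i\le m}(\varepsilon_i-\varepsilon_i')\Big|^t\le C_t\sum_iE|\varepsilon_i|^t .$$

Taking $t=12$, we obtain a Brownian motion $B$ such that

$$\sup_x\Big|(rn\ell)^{-1}\sum_{X_i\le x}\varepsilon_i-\ell^{-1/2}B(x)\Big|\quad\text{is small.}\tag{5.7}$$

Let $\hat g_K$ be the estimator with $A_i=K_i$. On $[h,1-h]$, Riemann sum bounds give $S_m=\int y^mK+O\{(nh)^{-1}\}$ and $S_m'=O\{(nh^2)^{-1}\}$. Hence, for all three estimator types and $m=0,1$,

$$|\hat g^{(m)}(x|q/n)-\hat g_K^{(m)}(x|q/n)|\le\frac{C}{nh^{1+m}}\cdot\frac1{nh}\sum_{|X_i-x|\le h}|q_iY_i|.\tag{5.8}$$

Here and below, statements about derivatives hold almost everywhere. If the last average is $\prec1$ uniformly in $x$, the right side of (5.8) is $r$ times a small quantity.

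*Step* (ii) [Construction of feasible weights]. Fix $\epsilon>0$, a function $G\in C^2[0,1]$, and a continuous $s>0$ on $[0,1]$ with $s<G'$ on $\mathcal S$. Take $L,M$ from Lemma 5.1.

Cut $[0,1]$ into windows of length $2h$, and collect these into groups of $M$ consecutive windows. On the incomplete group at the right-hand end put $q_i=1$. For each complete group choose a number $\bar s$, equal to $s+o(1)$ uniformly on the group, such that $2h$ is an integer multiple of $\ell L\bar s^{\beta}$. Cut each window into cells of this length. On a cell with left end $c$, use the coordinate $t=(x-c)/\ell$ and the Brownian motion $W(t)=\ell^{-1/2}\{B(x)-B(c)\}$.

The $M$ cells occupying the same position in the windows of a group form a *stack*. Apply Lemma 5.1 to each stack, rescaled as in (5.1) so that the bounds $1$ and $\frac12$ become $\bar s$ and $\bar s/2$. The expected cost per unit length becomes at most $(\kappa+\epsilon)\bar s^{-\beta}$. Different stacks are independent.

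This defines functions $u(x)$ and $V(x)$. Uniformly over cells, and in the coordinate $t$, we have $\|u\|_2\prec1$ and $\sup|V|\prec1$. Property (b) of the lemma gives

$$V(x+h)-(-1)^kV(x-h)\ge-s(x)-o(1).\tag{5.9}$$

This includes the junctions between groups, where the bound $|V|\le\bar s/2$ applies.

Within a window, the integrals of $V$ over cells are independent and centered. So by (5.6), $\int_IV\,dx\prec(h\ell)^{1/2}$ uniformly over intervals $I$ of length at most $2h$. Since $R$ has bounded variation,

$$\sup|R_h*V|\prec(\ell/h)^{1/2}.\tag{5.10}$$

We now realize these corrections by weights. Split each cell into $\lceil r^{-1/2}\rceil$ equal parts, and let $\bar u$ be the average of $u$ on each part. Put $\tau_i^2=EY_i^2$, $\xi_i=Y_i^2/\tau_i^2$ and

$$q_i=1+r\tau_i^{-2}Y_iw_i,\qquad w_i=(G-\gamma_n+\bar u+\pi)(X_i).$$

On each cell $\pi$ is a polynomial in $t$, of degree less than $k$, still to be chosen. Then

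$$r^{-1}\{q_iY_i-(g+rG)(X_i)\}=r^{-1}\varepsilon_i+(G-\gamma_n)(X_i)(\xi_i-1)+(\bar u+\pi)(X_i)\,\xi_i.\tag{5.11}$$

Consider the signed measure

$$\nu=r^{-1}\Big\{n^{-1}\sum_iq_iY_i\delta_{X_i}-(g+rG)\,dx\Big\},$$

and on each cell put $S(t)=\ell^{-1}\nu(c,c+\ell t]$. First take $\pi=0$. We claim that

$$S(t)-W(t)-\int_0^tu\quad\text{is small, uniformly in }t\text{ and over cells.}\tag{5.12}$$

Replacing the integral of $g+rG$ by a sum changes $S$ by $O(r)$. The first term in (5.11) contributes $W$ plus a small error, by (5.7). The second contributes an amount $\prec r(1+\sup|\gamma_n|)$, by (5.6). For the third, put

$$N(t)=(n\ell)^{-1}\sum_{c<X_i\le c+\ell t}\xi_i .$$

By (5.6), $N(t)-t\prec r$. Since $\sup|\bar u|\prec r^{-1/4}$ and $\bar u$ has $O(r^{-1/2})$ steps, $\int_0^t\bar u\,dN-\int_0^t\bar u\prec r^{1/4}$. The Cauchy–Schwarz inequality gives $\int_0^t(\bar u-u)\prec r^{1/4}$. This proves (5.12).

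By (5.12) and Lemma 5.1(a), the moments $\int t^m\,dS$, $0\le m<k$, are uniformly small. The matrices $(\int t^{m+m'}dN)_{m,m'<k}$ are uniformly nonsingular, with probability tending to 1. So there is a uniformly small $\pi$ that makes these moments vanish exactly on every cell. With this choice (5.12) still holds, and $\max|q_i-1|$ is small.

Let $\widetilde V$ be the $k$-fold integral of $dS$ on each cell. Because the moments vanish, $\nu=\ell^k\widetilde V^{(k)}$ across cell boundaries as well as inside cells. Also $\sup|\widetilde V-V|$ is small. Using (2.2) and (5.8)–(5.10), we obtain, uniformly on $\mathcal I$,

$$r^{-1}\hat g'(\cdot|q/n)=K_h*(g'/r+G')+\ell^kK_h^{(k+1)}*\widetilde V+o_p(1)\ \ge\ r^{-1}K_h*g'+G'-s-o_p(1).$$

Near $\mathcal S$, $G'-s$ is bounded away from 0 and $K_h*g'\ge0$. On the rest of $\mathcal I$, $r^{-1}K_h*g'\to\infty$ uniformly. So $\hat g(\cdot|q/n)$ is increasing on $\mathcal I$ with probability tending to 1.

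Furthermore, $K_h*\nu=\ell^kK_h^{(k)}*\widetilde V\prec h$ and $h^2=o(r)$. Hence

$$\hat g(\cdot|q/n)=g+rG+o_p(r)\quad\text{uniformly on }\mathcal J.\tag{5.13}$$

*Step* (iii) [Upper bound for the divergence]. We have $\sum(q_i-1)^2=r^2\sum w_i^2\xi_i\tau_i^{-2}$, where $\tau_i^2=\tau^2(X_i)+o(1)$. Since $E\xi_i=1$, we may replace $G-\gamma_n$ in this sum by a continuous function $\varphi$ close to $G-\gamma$ in $L^2$, with arbitrarily small effect in probability. We may also drop $\pi$.

The average of the $\xi_i$ over each part of each cell tends to 1 uniformly. So the normalized sum becomes $\int\tau^{-2}(\varphi+\bar u)^2+o_p(1)$. The cross term tends to 0, because the integral of $\bar u\,dx$ over a cell is $-\ell^{1/2}$ times the increment of $B$. On each cell $\int\bar u^2\le\int u^2$, and the law of large numbers applies to the stacks. Therefore

$$\frac1{2nr^2}\sum_i(q_i-1)^2\le\int_0^1\tau^{-2}\{\tfrac12(G-\gamma)^2+(\kappa+\epsilon)s^{-\beta}\}+o_p(1).\tag{5.14}$$

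Given $\eta>0$, choose $G$ on $\mathcal S$ by (5.3), and extend it so as to be close to $\gamma$ in $L^2$ off $\mathcal S$. Let $s$ be slightly less than $G'$ on $\mathcal S$, and let it rise quickly to a large constant outside. With $\epsilon$ small, we can arrange that $\|G-\Gamma\|_2\le\eta$ and that the integral in (5.14) is at most $\tau_0^{-2}\{\mu(\gamma)+\eta\}$ for large $n$.

Put $\bar q=n^{-1}\sum q_i$, $\tilde q_i=q_i/\bar q$ and $\tilde p=\tilde q/n$. Multiplication by a positive constant preserves monotonicity, so $\tilde p$ is feasible. Since $\max|q_i-1|$ is small,

$$D(\tilde p)=\{\tfrac12+o_p(1)\}\Big\{\sum_i(q_i-1)^2-n(\bar q-1)^2\Big\}.\tag{5.15}$$

Thus $\hat p$ exists with probability tending to 1. Since $\eta$ is arbitrary, $T_n\le\mu(\gamma)+o_p(1)$.

*Step* (iv) [Lower bound for the divergence]. Put $\hat q=n\hat p$ and write $\hat q_i-1=d_i+e_i$. Here $d_i=\hat q_i-1$ if $|\hat q_i-1|\le1/\log n$, and $d_i=0$ otherwise. Convexity of $\psi$ and Step (iii) give

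$$\tfrac12\sum d_i^2\le\{1+o(1)\}D(\hat p),\qquad n^{-1}\sum|e_i|\prec r^2.\tag{5.16}$$

In particular (5.8) applies to $\hat q$. So $Z_n=r^{-1}\hat g_K'(\cdot|\hat p)$ satisfies $Z_n\ge-o_p(1)$ uniformly on $\mathcal I$.

Partition $\mathcal S$ into equal intervals $I$ of length asymptotic to $\ell r^{1/2}$, and define

$$u_n=(rn|I|)^{-1}\sum_{X_i\in I}d_iY_i\quad\text{on }I .$$

By (5.6), $(n|I|)^{-1}\sum_{X_i\in I}Y_i^2=\tau_0^2+o_p(1)$ uniformly in $I$. The Cauchy–Schwarz inequality then gives

$$\tfrac12\int_{\mathcal S}u_n^2\le T_n+o_p(1).\tag{5.17}$$

Now put $\nu=r^{-1}(n^{-1}\sum\hat q_iY_i\delta_{X_i}-\theta\,dx)$. On $(a,b)$,

$$\nu=\ell^{1/2}\dot B+u_n+\gamma_n+\ell f_n'+\nu_n,\tag{5.18}$$

where $\|f_n\|_{L^1(\mathcal S)}$ and the total variation of the measure $\nu_n$ are small. Indeed, $\nu_n=(rn)^{-1}\sum e_iY_i\delta_{X_i}$, which is controlled by (5.16). The function $f_n$ collects three errors. The first is the coupling error in (5.7). The second comes from discretizing $\theta/r+\gamma_n$, and is $O(r)$. The third comes from averaging over the intervals $I$, and has $L^1$ norm at most $Cr^{1/2}(rn)^{-1}\sum|d_iY_i|=O_p(r^{1/2})$.

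Fix a nonnegative $\Lambda\in C_c^\infty(a,b)$. Since $Z_n=K_h'*\nu$ on $[a+h,b-h]$, integration by parts and (5.18) give

$$\int\Lambda Z_n=-\int\Lambda'(u_n+\gamma)+o_p(1).\tag{5.19}$$

Therefore

$$\tfrac12\int_{\mathcal S}u_n^2=\int_{\mathcal S}\{\tfrac12(u_n+\Lambda')^2+\Lambda Z_n\}+\int_{\mathcal S}\{\gamma\Lambda'-\tfrac12(\Lambda')^2\}+o_p(1).\tag{5.20}$$

Let $\mathcal S'\subset(a,b)$ be a compact interval containing the support of $\Lambda$. Applying (5.19) to a second test function shows that $\int|Z_n|$, taken over a neighborhood of $\mathcal S'$, is bounded by a constant with probability tending to 1.

Choose events $\mathcal E_n$, with probability tending to 1, on which this bound holds and the remainders above are bounded by nonrandom null sequences. This includes the remainder in $T_n\le\mu(\gamma)+o_p(1)$. Until the end of this step we condition on $\mathcal E_n$. Doing so changes the law of $B$ by $o(1)$ in total variation.

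Let $U$ be uniform on $\mathcal S'$ and independent of everything else. Put $x_j(t)=U+(2j-1)h+\ell t$, and consider

$$W_j(t)=\ell^{-1/2}[B\{x_j(t)\}-B\{x_j(0)\}],\qquad u_j(t)=u_n\{x_j(t)\},\qquad Z_j(t)=Z_n\{x_j(t)+h\}.$$

These are defined on any given bounded set of $(t,j)$ once $n$ is large. On such sets $u_j$ is bounded in mean square, and $Z_j$ is asymptotically nonnegative with bounded mean mass. Hence $(U,W,u,Z)$ is tight, when $W_j$ is given the locally uniform topology and $u_j,Z_j$ that of $H^{-1}_{\rm loc}$. Pass to a weak limit along any subsequence.

In the limit, $W$ is a family of independent Brownian motions, independent of $U$. Each $u_j$ is locally square integrable, and each $Z_j$ is a nonnegative measure. A fixed shift of $(t,j)$ amounts to moving $U$ by $o(1)$. So the limit fields are stationary conditional on $U$.

To identify their equation, use (2.2):

$$\ell^{k+1}Z_n^{(k+1)}=\ell\{\nu'(\cdot+h)-(-1)^k\nu'(\cdot-h)\}+\ell R_h'*\nu .$$

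Test this against a fixed function of $t$, and substitute (5.18). Averaging over $U$ shows that the contributions of $f_n$ and $\nu_n$ vanish in mean. So does that of $\gamma_n$, by continuity of translation in $L^2$ and because the derivative of a test function integrates to 0. The last term is $O(\ell/h)$ in mean, since $R_h'$ has total mass $O(h^{-1})$ and $\nu$, tested at scale $\ell$, is bounded in mean. The limit therefore satisfies

$$Z^{(k+1)}=\{P(\dot W+u)\}',$$

which also shows that $Z_j$ has a continuous density.

This equation is unchanged when a constant is added to $u$. Thus, conditional on $U$, the triple $(W,u+\Lambda'(U),Z)$ is almost surely admissible. By (2.3) and the definition of $\Psi$,

$$E\big[\tfrac12\{u+\Lambda'(U)\}^2+\Lambda(U)Z\,\big|\,U\big]\ge\Psi\{\Lambda(U)\}.$$

The functional

$$\int_0^1\big[\tfrac12\{u_0(t)+\Lambda'(U)\}^2+\Lambda(U)Z_0(t)\big]\,dt$$

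is lower semicontinuous. Before passing to the limit, its expectation is at most $|\mathcal S'|^{-1}$ times that of the first integral on the right of (5.20), plus $o(1)$. Combining this with (5.17) and (5.20), we obtain

$$\liminf E(T_n\,|\,\mathcal E_n)\ge H(\Lambda).$$

On $\mathcal E_n$ we have $T_n\le\mu(\gamma)+o(1)$. By (5.2), $H(\Lambda)$ can be made arbitrarily close to $\mu(\gamma)$. Markov's inequality now gives $T_n\to\mu(\gamma)$ in probability, which is (4.4).

*Step* (v) [Convergence of the curve]. Take $\eta$, $G$ and $\tilde p$ as in Step (iii). Constants below do not depend on $\eta$. Since $D(\hat p)\le D(\tilde p)$, results (4.4), (5.14) and (5.15) imply

$$(\bar q-1)^2\le\{C\eta+o_p(1)\}r^2,\qquad D(\tilde p)-D(\hat p)\le\{C\eta+o_p(1)\}nr^2.\tag{5.21}$$

The midpoint of $\hat p$ and $\tilde p$ is feasible, so

$$\sum_i\Big\{\tfrac12\psi(\hat q_i)+\tfrac12\psi(\tilde q_i)-\psi\Big(\frac{\hat q_i+\tilde q_i}2\Big)\Big\}\le\tfrac12\{D(\tilde p)-D(\hat p)\}.$$

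Every summand is nonnegative. With probability tending to 1, $\max|\tilde q_i-1|\le1/\log n$. In that case a summand with $e_i=0$ is at least $(\hat q_i-\tilde q_i)^2/10$, for large $n$. When $e_i\ne0$ we have $|\hat q_i-\tilde q_i|\le2|e_i|$. Hence $\hat q-\tilde q=d'+e'$, where

$$n^{-1}\sum(d_i')^2\le\{C\eta+o_p(1)\}r^2,\qquad n^{-1}\sum|e_i'|\prec r^2 .$$

On $[0,1]$ we have $|A_i(x)|\le Ch^{-1}1(|x-X_i|\le h)$. By (5.6), $n^{-1}\sum Y_i^2|A_i(x)|\le C$ for all $x$, with probability tending to 1. The Cauchy–Schwarz inequality shows that the contribution of $d'$ to $\hat g(\cdot|\hat p)-\hat g(\cdot|\tilde p)$ has $L^2$ norm at most $\{C\eta^{1/2}+o_p(1)\}r$. The contribution of $e'$ has $L^2$ norm $\prec r^2h^{-1/2}$, and so is $o_p(r)$.

Together with (5.13) and (5.21), this gives

$$\big\|r^{-1}\{\hat g(\cdot|\hat p)-g\}-\Gamma\big\|_{L^2(\mathcal J)}\le C\eta^{1/2}+\eta+o_p(1),$$

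and (4.5) follows.

The same two contributions have suprema $O_p(rh^{-1/2})$ and $\prec r^2/h$, respectively. Consequently

(5.22) $\sup_{\mathcal J}|\hat g(\cdot|\hat p)-g|$ is small, and $\sup_{[0,1]}|\hat g(\cdot|\hat p)|=O_p(1)$. $\square$

5.4. *Proof of Theorem* 4.3. *Part* (a). Apply Theorem 4.2 and Theorem 4.1(c), with $z_0=0$ and $z=1$. Increasing functions that converge in $L^2$ to a continuous limit converge uniformly on compact subsets of the open interval.

*Part* (b). Choose $\mathcal J$ to contain $\mathcal I$ in its interior. For large $n$, responses outside $\mathcal J$ affect neither $\hat p^*$ nor the bootstrap estimator on $\mathcal I$. We may therefore give those responses the mean $g(X_i)$.

Conditional on the data, the bootstrap sample then has the form (4.1). Its variance $\sigma_*^2$ is the residual variance, its scale is $r_*=\sigma_*(n\ell)^{-1/2}$, and

$$\gamma_n(X_i)=r_*^{-1}\{\hat g(X_i|\hat p)-g(X_i)\}\,1(X_i\in\mathcal J).$$

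By (5.22), the following hold in probability: $\sigma_*\to\sigma$; each empirical moment of the residuals converges to the corresponding moment of $\varepsilon_1$; and $n^{\delta}r_*\sup|\gamma_n|\to0$ for some $\delta>0$. Also $\sup_{\mathcal J}|\hat g'(\cdot|\hat p)|\prec h^{-1}$, so passing to a step function changes the estimator by $o_p(r)$. Thus (4.5) gives $\gamma_n\to\alpha Q1_{\mathcal S}$ in $L^2$, in probability.

Every subsequence has a further subsequence along which all these properties hold almost surely. Along it we apply Theorem 4.2 conditionally, and then Theorem 4.1(c) with $z_0=1$. This gives the limit $z\alpha Q$, and shows that the ratio of divergences converges to

$$\mu(\alpha Q)/\mu(0)=k^{-1}\{\tfrac12(z-1)^2+(k-\tfrac12)z^{-\beta}\}.$$

The value $z$ minimizes the expression in braces, which at 1 equals $k-\frac12$. So the limit is less than 1. $\square$

## REFERENCES

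BRAUN, W. J. and HALL, P. (2001). Data sharpening for nonparametric inference subject to constraints. *J. Comput. Graph. Statist.* **10** 786–806.

CAROLAN, C. and DYKSTRA, R. (1999). Asymptotic behavior of the Grenander estimator at density flat regions. *Canad. J. Statist.* **27** 557–566.

CARROLL, R. J., DELAIGLE, A. and HALL, P. (2011). Testing and estimating shape-constrained nonparametric density and regression in the presence of measurement error. *J. Amer. Statist. Assoc.* **106** 191–202.

DAL MASO, G. and MODICA, L. (1986). Nonlinear stochastic homogenization and ergodic theory. *J. Reine Angew. Math.* **368** 28–42.

DETTE, H., KROLL, M. and VOLGUSHEV, S. (2026). Limiting properties of monotone rearrangements of estimators when the truth is flat. arXiv:2608.25811.

DU, P., PARMETER, C. F. and RACINE, J. S. (2013). Nonparametric kernel regression with multiple predictors and multiple shape constraints. *Statist. Sinica* **23** 1347–1371.

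GROENEBOOM, P. and PYKE, R. (1983). Asymptotic normality of statistics based on the convex minorants of empirical distribution functions. *Ann. Probab.* **11** 328–345.

HALL, P. and HUANG, L.-S. (2001). Nonparametric kernel regression subject to monotonicity constraints. *Ann. Statist.* **29** 624–647.

HALL, P., HUANG, L.-S., GIFFORD, J. A. and GIJBELS, I. (2001). Nonparametric estimation of hazard rate under the constraint of monotonicity. *J. Comput. Graph. Statist.* **10** 592–614.

HALL, P. and PRESNELL, B. (1999). Intentionally biased bootstrap methods. *J. Roy. Statist. Soc. Ser. B* **61** 143–158.

JORDAN, R., KINDERLEHRER, D. and OTTO, F. (1998). The variational formulation of the Fokker–Planck equation. *SIAM J. Math. Anal.* **29** 1–17.

LIFSHITS, M. and SETTERQVIST, E. (2015). Energy of taut strings accompanying Wiener process. *Stochastic Process. Appl.* **125** 401–427.

OTTO, F. (2001). The geometry of dissipative evolution equations: the porous medium equation. *Comm. Partial Differential Equations* **26** 101–174.

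SAKHANENKO, A. I. (1985). Estimates in an invariance principle. *Trudy Inst. Mat. (Novosibirsk)* **5** 27–44. (In Russian.)

SANDIER, E. and SERFATY, S. (2012). From the Ginzburg–Landau model to vortex lattice problems. *Comm. Math. Phys.* **313** 635–743.
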